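# Probabilistic Combinatorial Optimization: Cross Moments, Integer Variables, and Approximate Bounds from the Nominal Solver

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsimas, Natarajan, and Teo proved that, given marginal moments of the objective coefficients, the tight upper bound on the expected optimal value of a tractable 0-1 problem is computable in polynomial time. We extend their theorem, in approximate form, to cross moments and general integer variables. We allow $m$ of the variables to be general integers. Their coefficients have unrestricted support and are described by means, variances, and any chosen set of covariances. With polynomially many calls to the nominal solver, a randomized algorithm returns a valid upper bound. Up to any prescribed additive error, this bound is at most the tight bound obtained when those $m$ standard deviations are multiplied by $K=16\sqrt{\kappa\rho}$. Here $\kappa$ is the condition number of a correlation matrix consistent with the data, and $\rho\ge1$ bounds the Euclidean diameter of the feasible set in the $m$ variables. The case $m=0$ is the original theorem. For 0-1 variables and bounded $\kappa$ we get $K=O(m^{1/4})$, whereas ignoring the covariances can require $K=\sqrt m$. Every algorithm that accesses the feasible set only through polynomially many solver calls needs $K=\Omega((m/\log m)^{1/4})$. For longest paths in acyclic networks, with all covariances of the $m$ coefficients prescribed, a deterministic algorithm achieves $K=O(\sqrt\kappa\log m)$.

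**Key words.** combinatorial optimization, moment problems, cross moments, oracle complexity, project networks

**AMS subject classifications.** 90C15, 90C22, 90C27

## 1. Introduction

Let $\mathcal X\subset\mathbb Z^n$ be finite, and consider the nominal problem

$$Z(c)=\max_{x\in\mathcal X}\ c\cdot x. \tag{1.1}$$

If the law of $c$ is known only to lie in a class $\Theta$, the best upper bound on the expected optimal value is $\sup_{\theta\in\Theta}E_\theta[Z(c)]$. Building on Meilijson and Nadas [12], Bertsimas, Natarajan, and Teo [2, Theorems 3.1 and 3.4] showed that this bound is computable in polynomial time whenever (1.1) is, under two hypotheses. The variables must be 0-1, and $\Theta$ must constrain each coefficient separately, through moments of piecewise polynomial functions.

The second hypothesis forces one to discard useful information. Take a network with two disjoint paths of $m/2$ arcs each, whose arc lengths are uncorrelated with mean 0 and variance 1. The tight bound on the expected longest path is $\sqrt m/2$, but the bound from marginal moments is $m/2$. We ask what the nominal solver can deliver when both hypotheses are relaxed.

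### 1.1. Structure of data uncertainty

Partition the indices into sets $A$ and $B$, with $|B|=m$, and let $\mathcal X\subset\{0,1\}^A\times\mathbb Z^B$.

The indices in $A$ follow the model of [2]. Each such variable takes both values on $\mathcal X$. The law of $c_i$ lies in a convex set $\mathbb F_i$ of distributions with finite mean, for instance one defined by support and moment constraints. Put

$$h_i(d)=\sup_{F\in\mathbb F_i}E_F[c_i-d]^+,\qquad H(d)=\sum_{i\in A}h_i(d_i).$$

We assume that values and subgradients of $h_i$ are computable in polynomial time. The univariate semidefinite programs of [2, section 3.4] serve this purpose. We are also given a number $M$ such that $h_i(0)\le M$ and some member of $\mathbb F_i$ has mean at least $-M$.

For $B$ we are given a vector $\mu$, a matrix $\Sigma\succ0$, and an arbitrary symmetric pattern $\Pi\subseteq B\times B$ containing the diagonal. The support of $c_B$ is unrestricted. For $t\ge0$, define

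$$Z^*(t)=\sup\big\{E[Z(c)]:\ \mathrm{law}(c_i)\in\mathbb F_i\ (i\in A),\ \ Ec_B=\mu,\ \ \mathrm{Cov}(c_i,c_j)=t^2\Sigma_{ij}\ ((i,j)\in\Pi)\big\}. \tag{1.2}$$

The tight bound is $Z^*(1)$. Write $\sigma_i=\sqrt{\Sigma_{ii}}$ and $D=\mathrm{diag}(\sigma)$. Let $\lambda$ and $\Lambda$ be the least and greatest eigenvalues of $D^{-1}\Sigma D^{-1}$, and put $\kappa=\Lambda/\lambda$. If the prescribed correlations are all zero, or none is prescribed, we can take $\kappa=1$. Let $\rho\ge1$ be a known upper bound on the Euclidean diameter of $\{x_B:x\in\mathcal X\}$.

Fix an accuracy $\varepsilon>0$. For $K\ge1$, call a number $U$ a **$K$-tight bound** if

$$Z^*(1)\le U\le Z^*(K)+\varepsilon. \tag{1.3}$$

The loss in (1.3) affects only the standard deviations in $B$. It also implies two ordinary approximation guarantees. First,

$$U-Z^*(0)\le K^2\,\big(Z^*(1)-Z^*(0)\big)+\varepsilon,$$

because mixing laws feasible for $t=K$ and $t=0$, with weights $K^{-2}$ and $1-K^{-2}$, gives a law feasible for $t=1$. Second, if the feasible solutions, $\mu$, and the coefficients in $A$ are nonnegative, then (2.2) below gives

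$$U\le K\,Z^*(1)+\varepsilon. \tag{1.4}$$

*Remark.* We count arithmetic operations on real numbers, Gaussian draws, and calls to a solver that returns an optimal solution of (1.1). "Polynomial" means polynomial in $n$, $\log(1/\varepsilon)$, and the size of the data, which include one feasible solution. For a randomized algorithm with failure probability $\delta$, it also means polynomial in $\log(1/\delta)$.

### 1.2. Contributions

Work after [2] has concentrated on exact formulations. For general linear programs the tight bound is NP-hard, both with a known mean and covariance matrix [1] and with known marginal distributions [5]. Tractable cases with nonbinary variables are identified in [5, 11].

With a full covariance matrix, Natarajan, Teo, and Zheng [15] give a completely positive formulation, and Natarajan and Teo [14] give one over the convex hull of the points $(x,xx^T)$. Neither is tractable in general. Unluturk, Padmanabhan, and Natarajan [19] give conic formulations for a maximum of explicitly listed quadratics, with lower bounds on cross moments. Doan and Natarajan [7] and Padmanabhan, Natarajan, and Murthy [17] obtain exact polynomial algorithms when joint information is confined to suitable disjoint blocks, such as the arcs entering each node of a project network. In the two-path example, those blocks still give a bound of at least $m/2-1$.

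We know of no earlier guarantee of order smaller than $\sqrt m$ for all tractable 0-1 problems with uncorrelated coefficients, or even for all project networks. Our results are as follows.

(a) For every tractable nominal problem and every pattern $\Pi$, a $16\sqrt{\kappa\rho}$-tight bound is computable in randomized polynomial time (Theorem 3.2). When $B=\emptyset$, the function $Z^*(t)$ is constant, and we recover the polynomial-time theorem of [2].

(b) For variables of bounded range and bounded $\kappa$, the factor in (a) is $O(m^{1/4})$. Among algorithms that use only the nominal solver, this is optimal up to $O((\log m)^{1/4})$. Dropping either hypothesis of [2] alone already forces this loss (Theorem 5.1).

(c) For longest paths in acyclic networks with $\Pi=B\times B$, an $O(\sqrt\kappa\log m)$-tight bound is computable in deterministic polynomial time (Theorem 4.4). The factor depends neither on the network nor on the spread of the variances.

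(d) For matroid bases, a short argument shows that the marginal bound of [2] is already $\sqrt{2/\lambda}$-tight (Proposition 3.3).

**Table 1.1.** *The factor $K$ when $\kappa=1$.*

| Nominal problem | Pattern $\Pi$ | Achieved | Required with solver access only |
|---|---|---|---|
| Tractable, 0-1 | any | $O(m^{1/4})$ | $\Omega((m/\log m)^{1/4})$ for full $\Pi$ |
| Tractable, $x_B\in\{0,1,2\}^B$ | any | $O(m^{1/4})$ | $\Omega((m/\log m)^{1/4})$ for diagonal $\Pi$ |
| Longest path, acyclic network | full | $O(\log m)$ | |
| Matroid bases | any | $\sqrt2$ | |

Probing a convex body in random directions, and hiding random points from an oracle, are methods used by Brieden et al. [3]. They showed that the best factor for approximating the diameter of a general convex body with polynomially many queries has order $\sqrt{m/\log m}$. Our smaller exponent comes from integrality, through a form of the standard estimate for the Gaussian measure of a lattice Voronoi cell [6, 9]. Section 4 uses ridge leverage scores [8] and a dyadic decomposition in the spirit of the Rademacher–Menshov inequality.

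### 1.3. Structure of the paper

Section 2 derives a dual formulation and reduces the problem to generating suitable cuts. Section 3 generates them from the nominal solver. Section 4 treats project networks, section 5 proves the lower bound, and section 6 lists what remains open.

## 2. General approach

Let $X$ be a random element of $\mathcal X$. Define $N(X)$ as the supremum of $E[\xi\cdot X_B]$ over centered random vectors $\xi$, jointly distributed with $X$, that satisfy $E\xi_i\xi_j=\Sigma_{ij}$ on $\Pi$. Let $\mathcal Q$ be the set of positive definite matrices that vanish outside $\Pi$.

The next two statements combine known duality arguments [2, 13, 14, 16, 17]. We include proofs because we need arbitrary patterns.

**LEMMA 2.1.** *With $C=\mathrm{Cov}(X_B)$,*

$$N(X)=\inf_{Q\in\mathcal Q}\tfrac12\big(\langle\Sigma,Q\rangle+\langle Q^{-1},C\rangle\big). \tag{2.1}$$

*Moreover, $E[\xi\cdot X_B]\le N(X)$ for every centered $\xi$ with $\mathrm{Cov}(\xi)\preceq\Sigma$.*

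*Proof.* Apply $2\xi\cdot v\le\xi^TQ\xi+v^TQ^{-1}v$ with $v=X_B-EX_B$. This bounds $E[\xi\cdot X_B]$ by the right side of (2.1) for both kinds of $\xi$.

Conversely, write $v=C^{1/2}\zeta$, where $\zeta$ is centered with identity covariance. Suppose that $S$ agrees with $\Sigma$ on $\Pi$ and $S\succeq WW^T$. Adding independent noise of covariance $S-WW^T$ to $W\zeta$ gives an admissible $\xi$ of value $\mathrm{tr}(WC^{1/2})$.

Maximizing this value over $(W,S)$ is a convex program with the strictly feasible point $(0,\Sigma)$, so it has no duality gap. A multiplier $Q/2\succeq0$ for $S\succeq WW^T$ has finite dual value only if $Q$ vanishes outside $\Pi$. For $Q\in\mathcal Q$, that value is the expression in (2.1). Adding $\eta I$ to a singular $Q$ raises the dual value by at most $\eta\,\mathrm{tr}\,\Sigma/2$, so singular multipliers can be omitted. ∎

For $i\in A$, let $\varphi_i(p)$ be the supremum of $E[c_iY]$ over joint laws in which $c_i$ has a law in $\mathbb F_i$ and $Y$ is Bernoulli with mean $p$. For $w\in\mathbb R^n$, put

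$$V_t(w)=\sup_X\{w\cdot EX+tN(X)\},$$

$$F_t(w,Q)=\max_X\Big\{w\cdot EX+\tfrac t2\big(\langle\Sigma,Q\rangle+\langle Q^{-1},\mathrm{Cov}(X_B)\rangle\big)\Big\}.$$

**THEOREM 2.2.** *For every $t\ge0$,*

$$Z^*(t)=\sup_X\Big\{\sum_{i\in A}\varphi_i(EX_i)+\mu\cdot EX_B+tN(X)\Big\}, \tag{2.2}$$

$$Z^*(t)=\inf_d\{H(d)+V_t(d,\mu)\}=\inf_{d,\ Q\in\mathcal Q}\{H(d)+F_t((d,\mu),Q)\}. \tag{2.3}$$

*Proof.* The value $Z^*(t)$ is the supremum of $E[c\cdot X]$ over joint laws of a feasible $c$ and a random solution $X$. Fix the law of $X$. Any couplings of $X$ with the individual $c_i$, $i\in A$, and with $c_B$ can be combined by making these conditionally independent given $X$. This proves (2.2).

Each $\varphi_i$ is finite and concave, and $h_i(d)=\sup_p\{\varphi_i(p)-dp\}$. Hence $\inf_d\{h_i(d)+dp\}\ge\varphi_i(p)$, with equality for $0<p<1$. Replace $\varphi_i$ by this infimum in (2.2). The objective remains concave in the law of $X$, so its supremum can be taken over laws of full support. These have $0<EX_i<1$, and therefore the value is unchanged. Sion's minimax theorem [18], applied on the simplex of laws of $X$, now gives (2.3). ∎

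By (2.1), $N$ is monotone in $\Sigma$ and homogeneous of degree $1/2$. Since $\Sigma\preceq\Lambda D^2\preceq\kappa\Sigma$, a $K$-tight bound for the data $\Lambda D^2$ is $K\sqrt\kappa$-tight for $\Sigma$. It therefore suffices to prove Theorems 3.2 and 4.4 for $\Sigma=D^2$.

We will not evaluate $F_t$. Instead we use a **$K$-routine**. Given $w$, $Q\in\mathcal Q$, and $\eta>0$, such a routine returns an explicit convex function $g$ on $\mathbb R^n\times\mathcal Q$ with

$$g\le F_K\ \text{everywhere},\qquad g(w,Q)\ge V_1(w)-\eta. \tag{2.4}$$

**LEMMA 2.3.** *A $K$-tight bound can be computed with polynomially many operations and calls to a $K$-routine.*

*Proof.* Let $f(d,Q)=H(d)+F_K((d,\mu),Q)$, so that $\inf f=Z^*(K)$. Some random solution has $1/(2n)\le EX_i\le1-1/(2n)$ for all $i\in A$. Since $h_i(d)\ge(-d)^+-M$,

$$f(d,Q)\ge\frac{\|d\|_1}{2n}-nM+\mu\cdot EX_B+\frac K2\langle\Sigma,Q\rangle.$$

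Thus the near-minimizers of $f$ lie in a ball of radius $2^{\mathrm{poly}}$. Adding $2aI$ to $Q$ raises $f$ by at most $Ka\,\mathrm{tr}\,\Sigma$. For $a=2^{-\mathrm{poly}}$, the function $f$ is $2^{\mathrm{poly}}$-Lipschitz where $Q\succeq aI$. Let $\Omega$ be the part of a slightly larger ball on which $Q\succeq aI$. For a suitable such $a$, the set $\Omega$ contains a ball $\mathcal B$ of radius $2^{-\mathrm{poly}}$ on which $f\le Z^*(K)+\varepsilon/2$.

Run the ellipsoid method [10]. At a center outside $\Omega$, use a cut that retains $\Omega$. At a center $z_k=(d_k,Q_k)\in\Omega$, call the routine with $w=(d_k,\mu)$ and $\eta=\varepsilon/2$. Put $f_k(d,Q)=H(d)+g((d,\mu),Q)$, and cut with a subgradient of $f_k$ at $z_k$. Every point $z$ discarded by this cut satisfies $f(z)\ge f_k(z)\ge f_k(z_k)$. A zero subgradient discards all points.

After polynomially many steps, some point of $\mathcal B$ has been discarded. Hence $\min_kf_k(z_k)\le Z^*(K)+\varepsilon/2$. By (2.3) and (2.4), every $f_k(z_k)$ is at least $Z^*(1)-\varepsilon/2$. Return $U=\min_kf_k(z_k)+\varepsilon/2$. ∎

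## 3. Cuts from the nominal solver

We call the solver at a Gaussian perturbation of $w$. With probability $\Omega(1/m)$, the perturbation has a large inner product with a given unknown solution, while its inner product with *every* integer vector is controlled by a quadratic form. On this event, any solution that the solver returns gives a good cut.

### 3.1. Gaussian vectors and integer points

Put $\ell=\ln(4m)$.

**LEMMA 3.1.** *Let $P\succ0$ have order $k\le m$ and diagonal entries at most $2q$. Let $G$ be a centered Gaussian vector with covariance $(P+qI)^{-1}$, and fix $v\in\mathbb R^k$. With probability at least $1/(32m)$, both of the following hold:*

$$G\cdot z\le8\sqrt{q\ell}\;z^TP^{-1}z\quad\text{for all }z\in\mathbb Z^k, \tag{3.1}$$

$$G\cdot v\ge\big(\ell\,v^T(P+qI)^{-1}v\big)^{1/2}. \tag{3.2}$$

*Proof.* Factor $P=L\Delta L^T$, with $L$ unit lower triangular and $\Delta$ diagonal. Then $\Delta_{ii}\le P_{ii}\le2q$, so

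$$z^TP^{-1}z\ge\frac1{2q}\sum_i(z_i-b_i)^2,$$

where $b_i$ is a linear function of $z_1,\dots,z_{i-1}$. The variance of $G\cdot z$ is at most $z^TP^{-1}z$. Thus a given $z\ne0$ violates (3.1) with probability at most

$$\exp(-32q\ell\,z^TP^{-1}z)\le\prod_i\exp\big(-16\ell(z_i-b_i)^2\big).$$

For any real $b$,

$$\sum_{j\in\mathbb Z}e^{-16\ell(j-b)^2}\le1+2\sum_{j\ge0}e^{-16\ell(j+1/2)^2}\le1+3e^{-4\ell}.$$

Sum over $z_k,z_{k-1},\dots,z_1$ in turn, and remove the term $z=0$. The probability that (3.1) fails is at most

$$\big(1+3(4m)^{-4}\big)^m-1\le6m(4m)^{-4}\le\frac1{32m}.$$

Since $\ell\ge1$, a standard normal variable exceeds $\sqrt\ell$ with probability at least $e^{-\ell}/4=1/(16m)$. So (3.2) has at least this probability, and the claim follows. ∎

### 3.2. The main results

**THEOREM 3.2.** *In the model of section 1.1, for any feasible set and any pattern $\Pi$, a randomized algorithm computes a $16\sqrt{\kappa\rho}$-tight bound with probability at least $1-\delta$. It uses polynomially many operations and calls to the nominal solver.*

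*Proof.* We may assume $\Sigma=D^2$. We construct a $K$-routine for $K=16\sqrt\rho$. Given $(w,Q)$, compute a solution $x^0$ that is optimal for $w$. If $m=0$, return the linear function with gradient $x^0$. Otherwise put

$$z(x)=x_B-x^0_B,\qquad r(x)=w\cdot(x^0-x)\ge0,\qquad\tau=\langle D^2,Q\rangle.$$

*The routine.* For $x\in\mathcal X$, the uniform mixture of $x^0$ and $x$ gives a convex minorant of $F_K$:

$$g_x(\tilde w,\tilde Q)=\tfrac12\tilde w\cdot(x^0+x)+\tfrac K2\langle D^2,\tilde Q\rangle+\tfrac K8\,z(x)^T\tilde Q^{-1}z(x).$$

At the given point its value is

$$g_x(w,Q)=w\cdot x^0+\frac{K\tau}2+\frac12\Big(\frac K4z(x)^TQ^{-1}z(x)-r(x)\Big). \tag{3.3}$$

For $j\in\mathbb Z$, let $q_j=2^j$ and $I_j=\{i\in B:q_j\le Q_{ii}<2q_j\}$. Let $Q_j$ and $z_j$ denote the restrictions of $Q$ and $z$ to $I_j$. For each nonempty $I_j$, draw a centered Gaussian vector $G$ supported on $I_j$ with covariance $(Q_j+q_jI)^{-1}$. Call the solver with the objective

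$$w+a_jG,\qquad a_j=\frac K{32\sqrt{q_j\ell}}.$$

Repeat this $\lceil32m\ln(1/\delta')\rceil$ times for each class. Among the solutions found, return the $g_x$ that maximizes (3.3). We show that (2.4) holds with probability at least $1-\delta'$.

*An upper bound on $V_1(w)$.* Let $\hat Q$ be block diagonal with blocks $Q_j+q_jI$. Then $\hat Q\in\mathcal Q$ and $\langle D^2,\hat Q\rangle\le2\tau$. Insert $(K/2)\hat Q$ into (2.1), and use $\mathrm{Cov}(X_B)\preceq E[z(X)z(X)^T]$. It follows that some $u\in\mathcal X$ satisfies

$$V_1(w)\le w\cdot x^0+\frac{K\tau}2+\frac{R^2}K-r(u), \tag{3.4}$$

where

$$R^2=\sum_jR_j^2,\qquad R_j^2=z_j(u)^T(Q_j+q_jI)^{-1}z_j(u).$$

*One class suffices.* Let $\gamma=\max_jR_j/\sqrt{q_j}$. We also have $R_j^2\le\rho^2/q_j$. Splitting the sum at $q_j=\rho/\gamma$ leaves two geometric series, so

$$R^2\le\sum_j\min\{\gamma^2q_j,\ \rho^2/q_j\}\le4\gamma\rho. \tag{3.5}$$

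The inequality is trivial if $\gamma=0$.

*A successful draw.* Take a nonempty class $j$ that attains $\gamma$. Consider a draw for which Lemma 3.1 holds with $P=Q_j$ and $v=z_j(u)$, and let $x$ be the solver's answer. Restricting $y$ to $I_j$ in the identity $z^TQ^{-1}z=\max_y\{2y\cdot z-y^TQy\}$ shows that $z^TQ^{-1}z\ge z_j^TQ_j^{-1}z_j$. Using (3.1), the optimality of $x$, and (3.2), in that order, we get

$$\frac K4z(x)^TQ^{-1}z(x)-r(x)\ \ge\ a_jG\cdot z(x)-r(x)\ \ge\ a_jG\cdot z(u)-r(u)\ \ge\ \frac{K\gamma}{32}-r(u).$$

By (3.5) and $K^2=256\rho$, we have $K\gamma/64\ge R^2/K$. Since $r(u)\ge0$, comparing (3.3) with (3.4) gives $g_x(w,Q)\ge V_1(w)$.

Such a draw occurs with probability at least $1-\delta'$. Apply Lemma 2.3, taking $\delta'$ to be $\delta$ divided by the number of calls to the routine. ∎

*Remarks.* (a) For $x_B\in\{0,\dots,k\}^B$, the factor is at most $16\sqrt{\kappa k}\,m^{1/4}$. For 0-1 solutions with at most $s$ ones, it is at most $16\sqrt\kappa\,(2s)^{1/4}$. For the assignment problem on a complete bipartite graph with $n$ edges, this is $O(\sqrt\kappa\,n^{1/8})$.

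(b) Negating $c$ gives the analogue of (1.3) for lower bounds on minimization problems.

For matroids, little is lost by discarding the cross moments.

**PROPOSITION 3.3.** *Let $\mathcal X$ be the set of bases of a matroid. The bound of [2], computed from the sets $\mathbb F_i$ and the means and variances in $B$, is $\sqrt{2/\lambda}$-tight for every pattern $\Pi$.*

*Proof.* That bound is (2.2) with $tN(X)$ replaced by $\sum_{i\in B}\sigma_is_i$, where $s_i^2=\mathrm{Var}(X_i)$. This objective depends only on $EX$.

Every point of the base polytope is the mean of a random basis whose coordinates have nonpositive pairwise covariances [4]. For such a basis, the rows of $\mathrm{Cov}(X)$ sum to zero, since all bases have the same size. Diagonal dominance then gives $\mathrm{Cov}(X)\preceq2\,\mathrm{diag}(s_i^2)$.

Put $\xi_i=\sqrt{\lambda/2}\,\sigma_i(X_i-EX_i)/s_i$, with $\xi_i=0$ if $s_i=0$. Then $\mathrm{Cov}(\xi)\preceq\lambda D^2\preceq\Sigma$. By Lemma 2.1, $N(X)\ge\sqrt{\lambda/2}\sum_i\sigma_is_i$, and (2.2) finishes the proof. ∎

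## 4. Application in project management

### 4.1. Description of the problem

Let $\mathcal X$ be the set of source–sink paths in an acyclic network, so that $Z(c)$ is the completion time of a project. Assume $\Pi=B\times B$ and $m\ge2$. In the proofs we take $\Sigma=D^2$.

For a random vector $Y$ and a set $S\subseteq B$, define

$$\|Y\|_S=\mathrm{tr}\,\big(D_S\,E[Y_SY_S^T]\,D_S\big)^{1/2}.$$

This is the sum of the singular values of the map $\mathbb R^S\to L^2$ with columns $\sigma_eY_e$. It obeys the triangle inequality, is monotone in the second moment matrix, and satisfies

$$\Big(\sum_{e\in S}\sigma_e^2EY_e^2\Big)^{1/2}\le\|Y\|_S\le\sum_{e\in S}\sigma_e(EY_e^2)^{1/2}. \tag{4.1}$$

By (2.1), $N(X)=\|X-EX\|_B$. We will estimate this quantity by observing the path on a sample of the arcs and measuring how much it branches between observations.

Add an artificial first arc $0$ and last arc $\infty$, used by every path. Order the arcs so that every path traverses them in increasing order. Fix weights $w$ and a set $O\subseteq B$. A *link* is a pair $e<f$ in $O\cup\{0,\infty\}$ that occurs on some path with no arc of $O$ in between. For each link, fix a $w$-longest connection that avoids $O$.

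A nonnegative flow $p$ from $0$ to $\infty$ along the links expands, through these connections, to an arc flow $x(p)$. Set $p_{ef}=0$ for pairs that are not links, and let $y_e$ be the flow through $e$. A random path $X$ induces a unit flow $p(X)$, in which $p_{ef}$ is the probability that $e$ and $f$ are observed consecutively. By the choice of connections,

$$w\cdot x(p(X))\ge w\cdot EX. \tag{4.2}$$

Write $p_{e,>f}=\sum_{f'>f}p_{ef'}$ and $p_{<e,f}=\sum_{e'<e}p_{e'f}$. Our measure of branching is

$$\Psi_O(p)=\sum_{e\in O}\Big(\sqrt{I^+_e}+\sqrt{I^-_e}\Big),$$

where

$$I^+_f=\sum_e\min\{p_{ef},p_{e,>f}\},\qquad I^-_e=\sum_f\min\{p_{ef},p_{<e,f}\}.$$

The function $\Psi_O$ is concave and homogeneous of degree $1/2$. Note that $I^+_\infty=I^-_0=0$.

### 4.2. Branching and covariance

We first show that a Markov path turns branching into uncorrelated arc lengths.

**LEMMA 4.1.** *For every unit flow $p$, there are a random path $X$ with mean $x(p)$ and a centered vector $\xi$ supported on $O$ such that $\mathrm{Cov}(\xi)\preceq I$ and $E[\xi\cdot X]\ge\Psi_O(p)/3$.*

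*Proof.* Generate $X$ by moving from $e$ to $f$ with probability $p_{ef}/y_e$. For $f\in O$, put

$$\zeta_f=X_f-E[X_f\mid X_e:\ e\in O,\ e<f].$$

These variables are centered and orthogonal, and $E[\zeta_fX_f]=E\zeta_f^2$.

The last observed arc before position $f$ is $e$ with probability $p_{ef}+p_{e,>f}$. Given any such history, $X_f=1$ with probability $p_{ef}/(p_{ef}+p_{e,>f})$. Hence

$$E\zeta_f^2=\sum_e\frac{p_{ef}\,p_{e,>f}}{p_{ef}+p_{e,>f}}\ge\frac{I_f^+}2,$$

where $0/0$ is read as 0. Normalizing the nonzero $\zeta_f$ gives a vector $\xi$ of value at least $\sum_f\sqrt{I_f^+/2}$.

Read backward, the same path moves from $f$ to $e$ with probability $p_{ef}/y_f$. This gives a second vector, of value at least $\sum_e\sqrt{I_e^-/2}$. The better of the two has value at least $\Psi_O(p)/(2\sqrt2)$. ∎

For $e\in O$, define

$$\delta_e=\min\Big\{y_e,\ \min_{f:\,(e,f)\text{ a link}}(y_e+y_f-2p_{ef})\Big\}.$$

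If $p=p(X)$, then $y_e+y_f-2p_{ef}\ge P(X_e\ne X_f)$. With $v_e=X_e-EX_e$, we have $v_\infty=0$, and therefore

$$\sqrt{\delta_e}\ \ge\ \mathrm{dist}_{L^2}\big(v_e,\ \{0\}\cup\{v_f:f\in O\setminus\{e\}\}\big). \tag{4.3}$$

**LEMMA 4.2.** *Every unit flow satisfies $\sum_{e\in O}\sqrt{\delta_e}\le11\,\Psi_O(p)$.*

*Proof.* Write $\Psi=\Psi_O(p)$. Call a link *heavy* if $p_{ef}>p_{e,>f}$ and $p_{ef}>p_{<e,f}$, and *light* otherwise.

*Light links.* Let $L_e^{\rm out}$ be the total light flow leaving $e$, and $L_f^{\rm in}$ the total entering $f$. Links with $p_{ef}\le p_{<e,f}$ contribute at most $I_e^-$ to $L_e^{\rm out}$.

Consider the other light links entering a fixed $f$. They satisfy $p_{ef}\le p_{e,>f}$, so their total flow is at most $I_f^+$. Each exceeds the sum of the earlier ones, so their partial sums at least double at each step. The sum of their square roots is thus at most $\sqrt{I_f^+}/(1-2^{-1/2})\le4\sqrt{I_f^+}$. This argument and its reversal give

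$$\sum_e\sqrt{L_e^{\rm out}}\le4\Psi,\qquad\sum_f\sqrt{L_f^{\rm in}}\le4\Psi. \tag{4.4}$$

*Heavy links.* If some heavy link leaves $e$, let $(e,f(e))$ be the one with the earliest head. Let $R_e^{\rm out}$ be the flow on the other heavy links leaving $e$. Then

$$R_e^{\rm out}\le p_{e,>f(e)}\le\min\{p_{e,f(e)},\ I^+_{f(e)}\}.$$

Group these arcs $e$ by the value of $f(e)$, and call the last member of each group its *leader*. If $e<e'$ are consecutive members of the group of $f$, then $p_{ef}\le p_{<e',f}\le I^-_{e'}$. Hence

$$\sum_{e\text{ not a leader}}\sqrt{p_{e,f(e)}}\le\sum_e\sqrt{I_e^-}\le\Psi. \tag{4.5}$$

Bound $R_e^{\rm out}$ by $I^+_{f(e)}$ for leaders and by $p_{e,f(e)}$ for the other members. This gives the first of the inequalities

$$\sum_e\sqrt{R_e^{\rm out}}\le\Psi,\qquad\sum_f\sqrt{R_f^{\rm in}}\le\Psi. \tag{4.6}$$

The second is its reversal. There $R_f^{\rm in}$ is the flow on the heavy links entering $f$, other than the one with the latest tail.

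*Conclusion.* If no heavy link leaves $e$, then $\delta_e\le y_e=L_e^{\rm out}$. Otherwise, with $f=f(e)$,

$$\delta_e\le(y_e-p_{ef})+\min\{p_{ef},\,y_f-p_{ef}\}=L_e^{\rm out}+R_e^{\rm out}+\min\{p_{ef},\,y_f-p_{ef}\}.$$

For a nonleader, bound the minimum by $p_{ef}$. For a leader, bound it by $L_f^{\rm in}+R_f^{\rm in}$. Indeed, this sum equals $y_f-p_{ef}$ if $(e,f)$ is the latest heavy link entering $f$, and it is at least $p_{ef}$ otherwise.

Each $f$ has at most one leader. Taking square roots and adding (4.4)–(4.6) gives $11\Psi$. ∎

The next lemma shows that branching on random samples bounds the norm from above. Put $J=\lceil7\log_2m\rceil$.

**LEMMA 4.3.** *Let $S\subseteq B$ satisfy $s_0\le\sigma_e<m^6s_0$ for all $e\in S$. In polynomial time one can list a distribution $\mathcal D$ on pairs $(s,O)$, with $s>0$ and $O\subseteq S$, such that*

(a) $E_{\mathcal D}[s^2\,\mathbb I\{e\in O\}]\le\sigma_e^2/2$ *for every* $e\in S$;

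(b) $\|X-EX\|_S\le528\,J\,E_{\mathcal D}[s\,\Psi_O(p(X))]$ *for every random path* $X$.

*Proof.* Let $s_j=2^js_0$. Choose $j$ uniformly from $\{1,\dots,J\}$, and set $s=s_j$. Include the arcs in $O$ pairwise independently, with probabilities $\pi_e$ defined as follows. If $\sigma_e\ge s$, then $\pi_e=0$. Otherwise $\pi_e$ is a power of 2 in $[\sigma_e^2/(4s^2),\,\sigma_e^2/(2s^2)]$.

Each nonzero $\pi_e$ is at least $4^{-J-1}$. Thus a random affine function over a binary field of polynomial size realizes the sampling with polynomially many outcomes. Part (a) is immediate.

For (b), let $v_e=X_e-EX_e$, and give arc $f\in S$ the mass $\sigma_f^2$. Consider the least radius at which the closed $L^2$ ball about $v_e$ has mass at least $s_j^2$, taken to be infinite if there is none. Let $r_{ej}$ be the smaller of this radius and $\|v_e\|$. Then $r_{ej}=0$ when $s_j\le\sigma_e$, and in particular $r_{e0}=0$. Also $r_{eJ}=\|v_e\|$, because the total mass is less than $m^{13}s_0^2\le s_J^2$.

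Let $T$ be the map with columns $a_e=\sigma_ev_e$. Apply the identity $b=\frac2\pi\int_0^\infty b^2/(b^2+t^2)\,dt$ to its singular values. This gives

$$\|X-EX\|_S=\frac2\pi\sum_e\int_0^\infty\ell_e(t)\,dt,$$

where

$$\ell_e(t)=\langle a_e,(TT^*+t^2I)^{-1}a_e\rangle=\min_u\Big\{\|u\|^2+\frac{\|a_e-Tu\|^2}{t^2}\Big\}.$$

We claim that, for each $j$,

$$\ell_e(t)\le\sigma_e^2\big(s_j^{-2}+r_{ej}^2t^{-2}\big). \tag{4.7}$$

If $r_{ej}=\|v_e\|$, take $u=0$; the first term is then unnecessary. Otherwise the closed ball of radius $r_{ej}$ has mass $W\ge s_j^2$. Take $u_f=\sigma_e\sigma_f/W$ on that ball and zero elsewhere. Then $\|u\|^2=\sigma_e^2/W$, and $Tu/\sigma_e$ is an average of points in the ball. This proves (4.7).

Put $t_j=s_jr_{ej}$. On $[t_{j-1},t_j]$, inequality (4.7) with index $j-1$ gives $\ell_e\le8\sigma_e^2/s_j^2$. The integral over this interval is therefore at most $8\sigma_e^2r_{ej}/s_j$. The choice $u=0$ bounds the integral over $[t_J,\infty)$ by $\sigma_e^2r_{eJ}/s_J$. Since $18/\pi<6$,

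$$\|X-EX\|_S\le6\sum_{j=1}^J\sum_e\frac{\sigma_e^2r_{ej}}{s_j}. \tag{4.8}$$

Now fix $j$ and an arc $e$ with $r_{ej}>0$. The open ball of radius $r_{ej}$ about $v_e$ has mass less than $s_j^2$. Given $e\in O$, the expected number of other sampled arcs in this ball is less than $1/2$. So with conditional probability at least $1/2$ there are none, and then $\sqrt{\delta_e}\ge r_{ej}$ by (4.3). With Lemma 4.2, we obtain

$$\sum_e\frac{\sigma_e^2r_{ej}}{8s_j^2}\le E\Big[\sum_{e\in O}\sqrt{\delta_e}\ \Big|\ j\Big]\le11\,E[\Psi_O(p(X))\mid j].$$

Substitution into (4.8) proves (b). ∎

### 4.3. A logarithmic bound

**THEOREM 4.4.** *In the model of section 1.1, let $\mathcal X$ be the set of source–sink paths in a given acyclic network, with $\Pi=B\times B$ and $m\ge2$. A $K$-tight bound with $K=6336\sqrt\kappa\,\lceil7\log_2m\rceil$ is computable in deterministic polynomial time.*

*Proof.* We may assume $\Sigma=D^2$. We construct a $K$-routine for $K=6336J$.

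Divide $B$ into bands $B_k=\{e:m^{3k}\le\sigma_e<m^{3k+3}\}$. For each of the at most $m$ nonempty bands, put $S_k=B_{k-1}\cup B_k$. Let $\mathcal D_k$ be the distribution that Lemma 4.3 gives for $S_k$.

Given $w$, find a longest path $x^0$. Introduce variables $\alpha_k\ge0$ with $\sum_k\alpha_k\le1$. For each $(s,O)$ in the support of $\mathcal D_k$, introduce a flow $p^{k,s,O}$ of value $\alpha_k$ on the links of $O$. Put

$$\bar x=\Big(1-\sum_k\alpha_k\Big)x^0+\sum_kE_{\mathcal D_k}\big[x(p^{k,s,O})\big],\qquad\Gamma=\sum_kE_{\mathcal D_k}\big[s\,\Psi_O(p^{k,s,O})\big].$$

Consider the problem

$$\max\ \ w\cdot\bar x+2112\,J\,\Gamma. \tag{4.9}$$

It maximizes an explicit concave function over a polytope of polynomial description, so a feasible point within $\eta$ of optimal can be found in polynomial time [10]. For this point, return $g(\tilde w,\tilde Q)=\tilde w\cdot\bar x+2112J\Gamma$. We check the two parts of (2.4).

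*The function $g$ is a minorant.* Choose band $k$ with probability $\alpha_k$, and then draw $(s,O)$ from $\mathcal D_k$. Apply Lemma 4.1 to $p^{k,s,O}/\alpha_k$, and multiply the resulting $\xi$ by $s/\sqrt{\alpha_k}$. With the remaining probability, take $X=x^0$ and $\xi=0$.

Then $EX=\bar x$ and $E\xi=0$. By the homogeneity of $\Psi_O$, we have $E[\xi\cdot X]\ge\Gamma/3$. Each arc lies in at most two sets $S_k$, so Lemma 4.3(a) gives $\mathrm{Cov}(\xi)\preceq D^2$. Thus $N(X)\ge\Gamma/3$, and $g(\tilde w,\tilde Q)\le V_K(\tilde w)\le F_K(\tilde w,\tilde Q)$.

*The value of (4.9) is at least $V_1(w)$.* Take any random path $X$. Put $z=X_B-x_B^0$ and $\nu=\|z\|_B\ge N(X)$. Let $\mathcal E_k$ be the event that $B_k$ is the highest band on which $z$ is nonzero, and set $\alpha_k=P(\mathcal E_k)$. By (4.1), $\sum_k\alpha_km^{6k}\le\nu^2$.

On $\mathcal E_k$, every nonzero coordinate of $z$ outside $S_k$ has $\sigma_e<m^{3k-3}$. The triangle inequality, (4.1), and Cauchy–Schwarz give

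$$\nu\le\sum_k\|z\,\mathbb I_{\mathcal E_k}\|_{S_k}+\sum_km^{3k-2}\sqrt{\alpha_k}\le\sum_k\|z\,\mathbb I_{\mathcal E_k}\|_{S_k}+m^{-3/2}\nu.$$

The last term is at most $\nu/2$.

For $\alpha_k>0$, let $X^k$ equal $x^0$ with probability $1/2$, and otherwise follow the law of $X$ given $\mathcal E_k$. Then $\mathrm{Cov}(X^k_B)\succeq\frac14E[zz^T\mid\mathcal E_k]$. Consequently, by Lemma 4.3(b),

$$N(X)\le4\sum_k\sqrt{\alpha_k}\,\|X^k-EX^k\|_{S_k}\le2112\,J\sum_kE_{\mathcal D_k}\big[s\,\Psi_O(\alpha_k\,p(X^k))\big].$$

The flows $\alpha_kp(X^k)$ are feasible for (4.9). By (4.2) and the optimality of $x^0$, they satisfy $w\cdot\bar x\ge w\cdot EX$. Their objective value is therefore at least $w\cdot EX+N(X)$. Lemma 2.3 completes the proof. ∎

## 5. Asymptotic performance

The polynomial-time theorem of [2] and Theorem 3.2 both access $\mathcal X$ only through the nominal solver. For such algorithms, the exponent $1/4$ cannot be improved.

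**THEOREM 5.1.** *Let $m\ge4$ be a power of 2, and take $A=\emptyset$, $\mu=0$, $\Sigma=I$, and $\varepsilon=1$. Consider either of the following classes of instances:*

(a) $\mathcal X\subseteq\{0,1\}^m$, *with all covariances prescribed;*

(b) $\mathcal X\subseteq\{0,1,2\}^m$, *with only means and variances prescribed.*

*Suppose that a randomized algorithm accesses $\mathcal X$ only through at most $T\ge1$ solver calls, and returns a $K$-tight bound with probability at least $2/3$ on every instance of the class. Then*

$$K\ge\frac18\sqrt{\frac ms},\qquad\text{where } s=\Big\lceil\sqrt{2m\ln(20mT)}\Big\rceil.$$

*In particular, $K=\Omega((m/\log m)^{1/4})$ when $T$ is polynomial in $m$.*

*Proof.* Since $K\ge1$, we may assume $s\le m$. For $c\in\mathbb R^m$, let $a_1\ge\dots\ge a_m$ be the absolute values of its entries, and put $\psi(c)=a_1+\dots+a_s$. Note that $\psi(c)\le\sqrt s\,\|c\|_2$. For a uniform sign vector $\omega\in\{-1,1\}^m$,

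$$\sum_ia_i\omega_i-\psi(c)\le\sum_i\min\{a_i,a_s\}\,\omega_i-sa_s.$$

Hoeffding's inequality therefore gives

$$P\big(c\cdot\omega>\psi(c)\big)\le e^{-s^2/(2m)}\le\frac1{20mT}. \tag{5.1}$$

If $a_s=0$, the probability is zero. In each case below we define two feasible sets, and subscripts on $Z$ and $Z^*$ refer to them.

*Case* (a). Let $\mathcal X_0$ consist of the 0-1 vectors with at most $s$ ones or at most $s$ zeros. Averaging the optimal values over these two families gives the first of the inequalities

$$\tfrac12\big(c\cdot\mathbf 1+\psi(c)\big)\le Z_0(c)\le(c\cdot\mathbf 1)^++\psi(c).$$

The second is immediate, and it implies $Z_0^*(K)\le2K\sqrt{sm}$.

Form $\mathcal X_1$ by adding the $2m$ points $(\mathbf 1\pm\omega\circ h)/2$. Here $h$ ranges over the rows of a Hadamard matrix and $\circ$ is the entrywise product. If $u$ is uniform on these points, then $c=2u-\mathbf 1$ has mean 0 and covariance $I$. Since $E[c\cdot u]=m/2$, we have $Z_1^*(1)\ge m/2$ for every $\omega$.

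*Case* (b). Since $\mu=0$, we may translate the range to $\{-1,0,1\}$. Let $\mathcal X_0$ consist of the vectors with at most $s$ nonzero entries, and let $\mathcal X_1=\mathcal X_0\cup\{\pm\omega\}$. Then $Z_0=\psi$, so $Z_0^*(K)\le K\sqrt{sm}$. Taking $c=\pm\omega$ with equal probabilities shows that $Z_1^*(1)\ge m$.

In both cases, give the algorithm identical data for the two sets. Let the solver for $\mathcal X_1$ return the answer for $\mathcal X_0$ whenever that answer is optimal. The queries made on $\mathcal X_0$ are independent of $\omega$. By (5.1) and a union bound over queries and added points, the two runs coincide with probability at least $9/10$.

With positive probability, then, the runs coincide and both succeed. This forces $2K\sqrt{sm}+1\ge m/2$, and the claim follows because $m\ge4$. ∎

*Remark.* These instances have nonnegative feasible solutions and satisfy $Z^*(t)=tZ^*(1)$. The lower bound thus also applies to the ordinary approximation ratio (1.4).

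## 6. Conclusions and extensions

A nominal solver yields the exact bound for 0-1 variables with marginal information [2]. We have shown that it yields an $O(m^{1/4})$-tight bound when $m$ variables are integers of bounded range and their coefficients are described by means, variances, and any well-conditioned set of covariances. No smaller exponent is possible with polynomially many solver calls. Project networks with a full, well-conditioned covariance matrix admit a logarithmic factor.

Several questions remain open. A factor $(\log m)^{1/4}$ separates Theorems 3.2 and 5.1, and we have not determined the best dependence on $\kappa$. Support constraints and higher moments are allowed only for the coefficients in $A$. Finally, Theorem 5.1 does not restrict algorithms that use the structure of a particular problem, so the assignment problem may also admit a polylogarithmic factor.
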